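# A law of robustness at the training points for fully-trained two-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Laws of robustness show that a narrow network which memorizes noisy labels has a large gradient somewhere on the sphere, or on average over it. Gradient penalties only see the training points, where the gradient could be hidden. We show that it cannot be hidden without heavy, nearly parallel neurons. Consider a bias-free two-layer ReLU network of width $k$, with both layers trained, which fits $n$ generic points in dimension $d$ below the noise level. Assume that its neurons have separated directions once neurons of total weight $\widetilde O(\sqrt n)$ are deleted. We prove that (i) its root-mean-square gradient over the training points is $\widetilde\Omega(\sqrt{n/k})$, with no relation assumed between $n$, $d$ and $k$; and (ii) this rate is attained in the neural tangent class, which the lower bound also covers. The main tool is (iii) a restricted isometry theorem for the over-parametrized regime: uniformly over all hidden weights, the Gram matrix of the activation patterns dominates a smoothed population kernel, up to $\widetilde O(k/n)$, outside $\widetilde O(kd/n)$ directions.

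## 1 Introduction

Consider a dataset $\mathcal D_n=\{(x_1,y_1),\dots,(x_n,y_n)\}$ with inputs on the unit sphere $\mathbb S^{d-1}$, $d\ge2$, and a *gated network* of width $k$,
$$f(x)=\sum_{j=1}^k 1\{w_j^\top x>0\}\,a_j^\top x,\qquad \nabla f(x):=\sum_{j=1}^k1\{w_j^\top x>0\}\,a_j,\tag{1}$$
where $w_j\in\mathbb S^{d-1}$ and $a_j\in\mathbb R^d$. Taking $a_j$ parallel to $w_j$ gives all bias-free two-layer ReLU networks. Freezing the $w_j$ at random values gives the finite-width neural tangent kernel (NTK) model.

Dohmatob (2021) measures nonrobustness by the Sobolev-seminorm $\mathfrak S(f)$, the $L^2$ norm of the spherical gradient under the input distribution. For the NTK model with $k\asymp d$, he obtains $\mathfrak S(f)\ge\widetilde\Omega(\sqrt{n/k})$ for memorizers, and he asks for an analysis of fully-trained networks. We show that the same law holds on the training set itself, at every width, even though the hidden weights may depend on that set.

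**Notation.** We write $\ell=\log n$, and $\widehat{\mathbb E}$ for the average over the training points. The norm $\|\cdot\|$ is the Euclidean or operator norm. Matrices $W,A,\dots$ have rows $w_j,a_j,\dots$. Constants $c,C>0$ are absolute unless stated otherwise, and a tilde hides powers of $\ell$. We always take $n$ sufficiently large, and "w.h.p." means with probability $1-n^{-\Omega(1)}$.

### 1.1 Problem setup

**Generic dataset.** The $x_i$ are iid uniform on $\mathbb S^{d-1}$, and $y_i=f_\star(x_i)+z_i$ with $|f_\star|\le1$. The $z_i$ are iid, centered, $1$-sub-Gaussian and independent of the inputs. Their variance $\zeta^2\in(0,1]$ is the Bayes-optimal error. Fix $\varepsilon\in(0,\zeta^2]$.

**Definition (Memorization).** A function $f$ *memorizes* $\mathcal D_n$ if $\widehat{\mathbb E}(f(x)-y)^2\le\zeta^2-\varepsilon$.

**Definition (Regularity).** For $\kappa\ge1$, the network (1) is *$\kappa$-regular* if there is a set $\mathcal I\subseteq[k]$ such that
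$$\|w_j\pm w_l\|\ge1/\kappa\quad\text{for distinct }j,l\in\mathcal I,\qquad\sum_{j\notin\mathcal I}\|a_j\|\le\kappa\sqrt n .$$

Taking $\mathcal I=[k]$ covers networks with separated directions and arbitrary output weights. Taking $\mathcal I=\emptyset$ covers networks with arbitrary directions and total weight at most $\kappa\sqrt n$. Every memorizer needs total weight $\widetilde\Omega(\sqrt n)$ when $d\le n$, by Lemma 9(a,c) below.

### 1.2 Prior works

**Lipschitz laws.** Bubeck, Li and Nagaraj (2021) conjectured that memorization forces a Lipschitz constant of order $\sqrt{n/k}$. Husain and Balle (2021) studied bounded weights, and Bubeck and Sellke (2021) proved the law up to logarithms for polynomially bounded weights. Shmalo (2026) proved it up to one logarithm for arbitrary weights and piecewise-linear activations. Peter (2026) treats log-concave inputs. These results do not locate the large gradient at the training points. Our conclusion is stronger, for a smaller class of networks.

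**Average-case laws.** Dohmatob (2021), Dohmatob and Bietti (2022), and Bombari, Kiyani and Mondelli (2023) study the gradient at a fresh test point. We know of no earlier law of order $\sqrt{n/k}$ at the training points.

**Restricted isometries.** The chaining method of Rudelson and Vershynin (2008) compares empirical and population Gram matrices uniformly over all choices of $k$ features. For neurons it requires $n\ge\widetilde\Omega(kd)$, which is the regime where memorization is impossible.

### 1.3 The empirical Sobolev-seminorm

Define
$$\widehat{\mathfrak S}(f)^2:=\widehat{\mathbb E}\,\|(I-xx^\top)\nabla f(x)\|^2=\widehat{\mathbb E}\|\nabla f\|^2-\widehat{\mathbb E}f^2 .\tag{2}$$
The equality holds because $f(x)=x^\top\nabla f(x)$. Quantities of this kind are penalized in double backpropagation (Drucker and LeCun, 1992) and measured in experiments on smooth interpolation (Gamba et al., 2022).

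A large Lipschitz constant does not imply that $\widehat{\mathfrak S}$ is large. With biases, the slab construction of Baum (1988) fits binary labels using $O(1+n/d)$ ReLUs, and it is constant near every training point. The Poincaré inequality behind Dohmatob's bounds is also unavailable for the empirical measure.

### 1.4 Summary of main contributions

- *Fully-trained networks.* Memorizers with polylogarithmic $\kappa$ satisfy $\widehat{\mathfrak S}(f)^2\ge\widetilde\Omega(n/k)-O(1)$ (Theorem 2).
- *Tightness.* For $n$ polynomial in $d$, this rate is attained by regular gated networks of every width from order $1+n/d$ up to $n$ (Theorem 3).
- *Gram matrices.* With separated neurons, training can collapse only $\widetilde O(kd/n)$ of the $k$ eigenvalues of the activation Gram matrix (Theorem 4 and Corollary 5).

## 2 Preliminaries

### 2.1 Warmup: frozen hidden weights

Expanding the square shows that, w.h.p., every memorizer has $\widehat{\mathbb E}[zf]\ge\varepsilon/4$ (Lemma 9(a)). For frozen weights this is enough.

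**Proposition 1.** *Fix arbitrary unit inputs and arbitrary $W$, independently of the noise. With probability $1-p-o(1)$, every memorizer of the form (1) has $\widehat{\mathbb E}\|\nabla f\|^2\ge p\,\varepsilon^2n/(16k)$.*

*Proof.* Let $P$ project $\mathbb R^n$ onto the span of the $k$ vectors $(1\{w_j^\top x_i>0\})_i$, and let $Z$ have rows $z_ix_i$. The matrix $G$ with rows $\nabla f(x_i)$ satisfies $G=PG$. Hence $n\varepsilon/4\le\langle G,Z\rangle\le\|G\|_F\|PZ\|_F$. Since $\mathbb E\|PZ\|_F^2=\zeta^2\operatorname{tr}P\le k$, Markov's inequality concludes. ∎

### 2.2 What changes when the weights are trained

The projection $P$ now ranges over $n^{O(kd)}$ possibilities that depend on the data. The gradients still lie in a $k$-dimensional space, which gives $\widehat{\mathbb E}\|\nabla f\|^2\ge\widetilde\Omega(\min(n,d)/k)$; see (9). This bound says nothing for $k\ge d$. To replace $d$ by $n$, we must rule out that the neurons cancel one another on the sample.

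## 3 Law of robustness for fully-trained networks

**Theorem 2 (Law of robustness at the training points).** *For any $d\ge2$ and $k\ge1$, the following holds w.h.p. over $\mathcal D_n$. For every $\kappa\ge1$, every $\kappa$-regular network (1) which memorizes $\mathcal D_n$ satisfies*
$$\widehat{\mathfrak S}(f)^2\ \ge\ \frac{n}{k\,(\kappa\log n)^{C}}-6 .$$

Thus, among networks with $\kappa=n^{o(1)}$, a bounded gradient penalty already requires width $n^{1-o(1)}$. The proof is in Appendix B.

### 3.1 Matching upper-bound

**Theorem 3 (Tightness).** *Fix $p\ge1$ and $\varepsilon_0>0$. There is $C=C(p,\varepsilon_0)$ such that, if $n\le d^p$ and $C(1+n/d)\le k\le n$, then w.h.p. some $C$-regular network (1) has training error at most $\varepsilon_0$ and $\widehat{\mathfrak S}(f)^2\le Cn/k$.*

The proof is in Appendix C. Replacing each term of (1) by $\tau^{-1}[((w_j+\tau a_j)^\top x)_+-(w_j^\top x)_+]$, with $\tau$ small, gives a ReLU network of width $2k$ with the same values and gradients on the sample. This replacement does not preserve $\kappa$.

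## 4 Gram matrices of trained neurons

Let $s(x)=(\operatorname{sgn}w_j^\top x)_{j\le k}$, and set
$$\widehat K=\widehat{\mathbb E}\,s(x)s(x)^\top,\qquad K_\theta=\tfrac2\pi\arcsin\big((1-\theta^2)WW^\top\big),$$
with the arcsine taken entrywise. The matrix $K_0$ is the population Gram matrix, and $K_\theta$ is that of the gates smoothed at scale $\theta$. We will use the expansion
$$\tfrac2\pi\arcsin\rho=\sum_{m\text{ odd}}\tau_m\rho^m,\qquad\tau_m\asymp m^{-3/2},\qquad\sum_m\tau_m=1.\tag{3}$$

**Theorem 4 (Restricted isometry outside few directions).** *Let $d,k\le n$, $\theta\in[1/n,1/2]$ and $\beta=C\ell^{14}\theta^{-4}$. W.h.p., for all $W$ with unit rows and all matrices $A$ with $k$ rows,*
$$\operatorname{tr}A^\top K_\theta A\ \le\ 4\operatorname{tr}A^\top\widehat KA+\beta\,\frac kn\big(\|A\|_F^2+d\,\|A\|^2\big).$$

The number $kd$ of hidden parameters multiplies only the operator norm of $A$. This keeps the theorem informative when $kd\gg n$.

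**Corollary 5.** *Let $\delta\in(0,1]$ and $\theta=c\delta/\sqrt\ell$, and suppose that $d\le n$ and $\beta k/n\le c\theta^3$. W.h.p., for every $W$ with $\|w_j\pm w_l\|\ge\delta$ for $j\ne l$, at most $C\beta\theta^{-3}kd/n$ eigenvalues of $\widehat K$ lie below $c\theta^3$.*

*Proof.* For an odd $m\asymp\theta^{-2}$, the $m$th Hadamard power of $WW^\top$ is at least $I/2$, by diagonal dominance. So (3) gives $K_\theta\succeq c'\theta^3I$. Apply Theorem 4 with the columns of $A$ an orthonormal family of eigenvectors for the small eigenvalues. ∎

To prove Theorem 4 (Appendix A), we gradually replace the data by fresh noise, along subspaces in which the hidden weights are nearly isotropic. Each step is controlled by a Gaussian process indexed by the gradients of $\|U\|^2$, where $U$ is a smoothed version of $A^\top s$. These gradients have low metric entropy, because a small random subset of the neurons approximates the Jacobian of $U$ in operator norm.

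## 5 Conclusion

For regular two-layer networks, the $\sqrt{n/k}$ price of memorization is visible on the training set. Training the hidden layer reduces it by at most a power of $\kappa\log n$.

**Limitations and future directions.**

1. *Heavy parallel neurons.* We do not know whether regularity can be dropped for bias-free networks. Two heavy, nearly parallel neurons can alter the gradient at about $d$ chosen points, and our proof does not control such corrections.
2. *Exponents.* The proof gives an exponent $C$ of about $100$ in Theorem 2. We have not tried to optimize it.

## Appendix A. Proof of Theorem 4

Only the directions of the $x_i$ matter, so in this appendix we take them iid $N(0,I_d)$. Let $\chi(u)=\mathbb E\operatorname{sgn}(u+g)$ for $g\sim N(0,1)$. Then $|\chi|,|\chi'|\le1$.

We use matrix Bernstein in the following form (Tropp, 2012). Suppose $Y$ has size at most $D\times D$, $\|Y\|\le b$, and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le\sigma^2$. Then the mean of $m$ independent copies is within $C(\sigma\sqrt{u/m}+bu/m)$ of $\mathbb EY$ with probability at least $1-2De^{-u}$.

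### A.1 The Gaussian width of the gradients

Fix subspaces $F\subseteq E\subseteq\mathbb R^d$ with $\dim E=D\ge1$, an angle $\phi_0\in(0,\pi/2]$, and an integer $t\le k$. Let $\Pi$ be the projection onto $F$, and let $\lambda=C_0\ell k/D$ for a large constant $C_0$. Call
$$U(x)=\sum_{j=1}^ka_j\,\chi(u_j^\top x+c_j)\in\mathbb R^t$$
*admissible* if $\|A\|\le1$, $u_j\in E$, $\|u_j\|\le n^4$, and the matrix $V$ with rows $v_j=\phi_0\Pi u_j$ satisfies $\|V\|^2\le\lambda$. The biases $c_j$ are arbitrary. Put
$$J(x)=\phi_0\nabla U(x)\Pi=\sum_j\chi'(u_j^\top x+c_j)\,a_jv_j^\top,\qquad e_U=\|U\|^2+\|J\|_F^2 .$$
Then $\|J(x)\|^2\le\lambda$ and $e_U\le C\ell k$.

**Lemma 6.** *Fix any points $x_i$, and write $U_i=U(x_i)$ and $J_i=J(x_i)$. Let $g_i$ be independent standard Gaussian vectors in $F$. For $\mu\in(0,1]$, define*
$$Z_\mu=\sup_{U\text{ admissible}}\ \sum_{i=1}^n\big(2\,U_i^\top J_ig_i-\mu\,e_U(x_i)\big)\ \ge0 .$$
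*Then $\|Z_\mu\|_{L^q}\le C\mu^{-1}\big(\ell^6k(t+D)+q\lambda\big)$ for all $q\ge1$.*

*Proof. Step 1: covering numbers when $t\le D$.* For $1\le\rho\le n^3$, let $\mathcal V_\rho\subset F^n$ be the set of vectors $(J_i^\top U_i)_i$ with $\sum_ie_U(x_i)\le\rho^2$. Its radius is at most $\rho\sqrt\lambda$. We claim that its Euclidean covering numbers satisfy
$$\log N(\mathcal V_\rho,h)\le C\ell^3kD\rho^2/h^2\qquad\text{for }1/n\le h\le\rho\sqrt\lambda .\tag{4}$$
We combine Maurey's sampling method, as used by Rudelson and Vershynin, with singular value thresholding. Take $m=\lceil C\ell^2k\rho^2/h^2\rceil$, so that $m\ge D\ell$. We may assume $A,V\ne0$.

Draw $m$ indices independently with probabilities
$$p_j=\tfrac13\big(1/k+\|a_j\|^2/\|A\|_F^2+\|v_j\|^2/\|V\|_F^2\big).$$
Let $\widehat J_i$ be the mean of the corresponding terms of $J_i$, each divided by $p_j$. Since $\|A\|_F^2\le D$ and $\|V\|_F^2\le D\lambda$, matrix Bernstein applies with $b=2D\sqrt\lambda$ and $\sigma^2=3D\lambda$. So some draw satisfies
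$$\max_i\|\widehat J_i-J_i\|\le\Delta:=C\sqrt{D\lambda\ell/m}.$$

Round the sampled vectors $a_j/p_j$ and $v_j$, and the values $\chi'(u_j^\top x_i+c_j)$, to precision $n^{-20}$. The last bound persists with $2\Delta$. Let $\widetilde J_i$ be the matrix of least Frobenius norm within operator distance $2\Delta$ of the rounded $\widehat J_i$. Since $J_i$ is a competitor,
$$\|\widetilde J_i-J_i\|\le4\Delta,\qquad\|\widetilde J_i\|_F\le\|J_i\|_F .$$

Now draw $m$ further indices uniformly, and form the analogous unbiased estimates $\widehat U_i$ of $U_i$. Their covariances are at most $(k/m)A^\top A\preceq(k/m)I$. So some draw satisfies $\sum_i\|\widetilde J_i^\top(\widehat U_i-U_i)\|^2\le k\rho^2/m$. For this draw,
$$\sum_i\|J_i^\top U_i-\widetilde J_i^\top\widehat U_i\|^2\le C(\Delta^2+k/m)\rho^2\le h^2/4 .$$
Rounding the second sample as well keeps the distance below $h$.

It remains to count the approximants. The vector $(u^\top x_i+c)_i$, with $u\in E$, ranges over a space of dimension at most $D+1$. There are $n^{O(1)}$ thresholds between which $\chi$ and $\chi'$ vary by at most $n^{-20}$. The resulting $n^{O(1)}$ hyperplanes cut this space into $n^{O(D)}$ cells, and we round in the same way throughout each cell. So each rounded neuron has $n^{O(D)}$ possible descriptions, and there are at most $e^{CmD\ell}$ approximants. This proves (4).

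*Step 2: the mean.* Let $Y_\rho=2\sup_{v\in\mathcal V_\rho}\langle v,g\rangle$. Dudley's entropy bound, truncated at scale $1/n$, and (4) give $\mathbb EY_\rho^2\le C\ell^5kD\rho^2$. Summing over the $O(\ell)$ relevant dyadic values of $\rho$,
$$Z_\mu\le Y_1+\sum_\rho(Y_{2\rho}-\mu\rho^2)_+\le Y_1+\sum_\rho\frac{Y_{2\rho}^2}{4\mu\rho^2}.$$
Hence $\mathbb EZ_\mu\le C\ell^6kD/\mu$ when $t\le D$.

For general $t$, split the coordinates of $U$ into $\lceil t/D\rceil$ blocks of size at most $D$. Each block is admissible, and the expression defining $Z_\mu$ is additive over blocks. So $\mathbb EZ_\mu\le C\ell^6k(t+D)/\mu$.

*Step 3: the tail.* Since $\|J_i\|^2\le\lambda$,
$$Z_\mu(g)\le Z_{\mu/2}(g')+(2\lambda/\mu)\|g-g'\|^2 .$$
The set $\{Z_{\mu/2}\le2\mathbb EZ_{\mu/2}\}$ has measure at least $1/2$. By Gaussian concentration, the squared distance from $g$ to this set has $L^q$ norm at most $Cq$. ∎

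### A.2 Refreshing the data along one subspace

Let $R_\phi=I-(1-\cos\phi)\Pi$, and let $\mathsf P_\phi h(x)=\mathbb E\,h(R_\phi x+\sin\phi\,\Pi g)$ with $g\sim N(0,I_d)$.

**Lemma 7.** *Fix $\mu\in(0,1]$. W.h.p., for all $E,F,t$, all $\phi_0\in\{2^{-m}\pi/2:0\le m\le n\}$, all admissible $U$, and all $\phi_1\in[0,\phi_0]$,*
$$\widehat{\mathbb E}\,\mathsf P_{\phi_1}\|U\|^2\le\widehat{\mathbb E}\|U\|^2+\frac\mu{\phi_0}\int_0^{\phi_1}\widehat{\mathbb E}\,\mathsf P_\phi e_U\,d\phi+\frac{C\ell^6k(t+d)}{\mu n}.\tag{5}$$

*Proof.* First fix $E,F,t,\phi_0$. We use the Maurey–Pisier rotation (Pisier, 1986). With fresh Gaussian vectors $g_i$, let $x_i^\phi=R_\phi x_i+\sin\phi\,\Pi g_i$. Its derivative $\dot x_i^\phi$ in $\phi$ is standard Gaussian in $F$ and independent of $x_i^\phi$. Moreover,
$$\frac{d}{d\phi}\|U(x_i^\phi)\|^2=\frac2{\phi_0}\,U(x_i^\phi)^\top J(x_i^\phi)\,\dot x_i^\phi .$$
Integrate in $\phi$, sum over $i$, and average over $g$. This gives (5), simultaneously for all $U$ and $\phi_1$, with the last term replaced by
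$$\frac1{n\phi_0}\int_0^{\phi_0}\mathbb E_g\,Z_\mu(x^\phi,\dot x^\phi)\,d\phi .$$
Take $q=C_1\ell Dd$, so that $q\lambda\le C\ell^2kd$. By Lemma 6 and Jensen's inequality, this random variable has $L^q$ norm at most $C\ell^6k(t+d)/(\mu n)$. It exceeds $e$ times that bound with probability at most $e^{-q}$.

For any constant $C_2$, there is a family of $n^{O(Dd)}$ pairs $(E,F)$ with the following property: every pair with $\dim E=D$ is mapped into the family by an orthogonal matrix $O$ with $\|O-I\|\le n^{-C_2}$. For $C_1$ large, we can take a union bound over these families and over $D,t,\phi_0$.

For an arbitrary pair, apply the result to $x\mapsto U(O^\top x)$. This gives (5) at the points $O^\top x_i$. All functions averaged in (5) are $n^{O(1)}$-Lipschitz, and $\max_i\|x_i\|\le n$ w.h.p. So for $C_2$ large, returning to the points $x_i$ costs at most $1/n$. ∎

### A.3 Choosing the subspaces

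For a $d\times d$ matrix $T$ with $\|T\|<1$, write $\Sigma=\Sigma(T)=I-TT^\top$. We think of $Tx+\Sigma^{1/2}g$ as a partly refreshed copy of $x$. Put
$$\gamma=\frac1{4\lceil\log_2n\rceil},\qquad\gamma_0=\gamma\theta^2/2,\qquad T_0=\sqrt{1-n^{-4}}\,I .$$

**Lemma 8.** *For every $W$, one can pass from $T_0$ to $0$ in at most $L=C\ell^3/\gamma_0$ steps of the form $T\mapsto TR_{\phi_0}$. In each step $E=\operatorname{range}T^\top$, $F\subseteq E$, the angle $\phi_0$ is as in Lemma 7, and*
$$\phi_0^2\,T\Pi T^\top\preceq\gamma_0\Sigma,\qquad\sum_j\frac{\phi_0^2\,\Pi T^\top w_jw_j^\top T\Pi}{\gamma_0\,w_j^\top\Sigma w_j}\preceq\frac{C_0\ell k}D\,I .\tag{6}$$

*Proof.* We have $\Sigma(TR_\phi)=\Sigma+\sin^2\phi\,T\Pi T^\top$, so $\Sigma\succeq n^{-4}I$ throughout. The matrix $T^\top\Sigma^{-1}T$ has range $E$ and eigenvalues $\nu\le n^4$.

Assign to each nonzero eigenvalue $\nu$ the largest allowed angle $\phi_0$ with $\phi_0^2\nu\le\gamma_0$. Only $O(\ell)$ angles occur. Choose one whose eigenvectors span a space $F_0$ of dimension at least $cD/\ell$. The first inequality in (6) holds for every subspace of $F_0$. In particular, with $F_0$ in place of $F$, the sum in (6) has trace at most $k$. Let $F$ be spanned by its $\lceil\frac12\dim F_0\rceil$ lowest eigenvectors in $F_0$. Then the second inequality holds too.

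To count the steps, let $\mathcal P=\operatorname{rank}T-\log\det\Sigma$, so that $D\le\mathcal P\le5\ell D$. Neither of its two terms increases in a step.

- If $\phi_0=\pi/2$, the rank drops by $\dim F$.
- Otherwise $\phi_0^2\nu>\gamma_0/4$ on $F_0$, and $\log\det\Sigma$ increases by $\log\det(I+\sin^2\phi_0\,\Pi T^\top\Sigma^{-1}T\Pi)\ge c\gamma_0\dim F$.

So each step multiplies $\mathcal P$ by at most $1-c\gamma_0/\ell^2$. Once $\mathcal P<1$, we have $T=0$. ∎

### A.4 End of the proof

Let $A\in\mathbb R^{k\times t}$ have orthonormal columns, and put $G=A^\top s$, so that $\|G\|^2\le k$. Write $G_\Xi(x)=\mathbb E\,G(x+\Xi^{1/2}g)$. For $0\preceq\Xi\preceq\Sigma(T)$, define
$$N(T;\Xi)=\widehat{\mathbb E}\,\mathbb E_g\big\|G_\Xi\big(Tx+(\Sigma(T)-\Xi)^{1/2}g\big)\big\|^2,\qquad N_\eta(T)=N(T;\eta\Sigma(T)).$$
By Jensen's inequality, $N(T;\Xi)$ is nonincreasing in $\Xi$. By the arcsine formula for Gaussian signs, $N_{\theta^2}(0)=\operatorname{tr}A^\top K_\theta A$.

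*The starting point.* W.h.p., every slab $\{|w^\top x|\le1/n\}$ with $\|w\|=1$ contains at most $Cd\ell$ data points. To see this, take an $n^{-2}$-net of directions and double the width. The expected count in each slab is at most $2$, so a binomial tail bound suffices.

Outside its slab, a gate changes sign under $x\mapsto T_0x+n^{-2}g$ with probability at most $e^{-n^2/4}$. So at most $Ckd\ell$ of the $nk$ signs change in expectation. Since $\|A\|\le1$, for all $\eta$ we get
$$N_\eta(T_0)\le N(T_0;0)\le N_*:=2\operatorname{tr}A^\top\widehat KA+Ckd\ell/n .$$

*One step.* Let $\eta\in[\theta^2/2,\theta^2]$, and consider a step of Lemma 8. For $\phi\in[0,\phi_0]$, write $T_\phi=TR_\phi$ and $\Sigma_\phi=\Sigma(T_\phi)$. Then $\Sigma\preceq\Sigma_\phi\preceq(1+\gamma)\Sigma$.

For each $\xi\in\mathbb R^d$, the function $U(x)=G_{\eta\Sigma}(Tx+\xi)$ is admissible. Indeed, its inner weights are $u_j=T^\top w_j/(\eta\,w_j^\top\Sigma w_j)^{1/2}$, and (6) applies because $\gamma_0\le\eta$. Average (5) over $\xi\sim N(0,(1-\eta)\Sigma)$. The left side becomes $N(T_{\phi_1};\eta\Sigma)\ge N_\eta(T_{\phi_1})$. The first term on the right becomes $N_\eta(T)$.

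For the integral term, put $\eta'=(1-2\gamma)\eta$ and $\Xi=\eta\Sigma-\eta'\Sigma_\phi$. Then
$$\Xi\succeq\gamma\eta\Sigma\succeq\gamma_0\Sigma\succeq\phi_0^2\,T\Pi T^\top .$$
Gaussian integration by parts, and Bessel's inequality for the orthonormal system $1,g_1,\dots,g_d$, give
$$\|G_{\eta\Sigma}(x)\|^2+\|\nabla G_{\eta\Sigma}(x)\,\Xi^{1/2}\|_F^2\le\mathbb E\|G_{\eta'\Sigma_\phi}(x+\Xi^{1/2}g)\|^2 .$$
Since $J=\phi_0\nabla G_{\eta\Sigma}\,T\Pi$, it follows that $\mathbb E_\xi\widehat{\mathbb E}\,\mathsf P_\phi e_U\le N_{\eta'}(T_\phi)$.

*Iteration.* Let $M(\eta)\le k$ be the supremum of $N_\eta(T_\phi)$ over all steps and all $\phi\in[0,\phi_0]$. The path does not depend on $\eta$. Taking $\mu=1/(2L)$ and adding up the steps gives
$$M(\eta)\le N_*+\tfrac12M\big((1-2\gamma)\eta\big)+CL^2\ell^6k(t+d)/n .$$
Starting from $\eta=\theta^2$, we can iterate $\lceil\log_2n\rceil$ times while keeping $\eta\ge\theta^2/2$. Since $L\le C\ell^4\theta^{-2}$, this yields
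$$\operatorname{tr}A^\top(K_\theta-4\widehat K)A\le\beta k(t+d)/n .$$

Apply this with the columns of $A$ spanning the positive eigenspace of $K_\theta-4\widehat K-\beta(k/n)I$. The positive part of that matrix then has trace at most $\beta kd/n$. This gives the theorem for all $A$. ∎

## Appendix B. Proof of Theorem 2

We return to inputs on the unit sphere.

### B.1 Standard estimates

Let $\mathcal R(w)=\widehat{\mathbb E}[z\operatorname{sgn}(w^\top x)\,x]$, which is odd in $w$.

**Lemma 9.** *The following hold w.h.p.*

(a) *Every memorizer has $\widehat{\mathbb E}[zf]\ge\varepsilon/4$ and $\widehat{\mathbb E}f^2\le6$.*

(b) *$\|\widehat{\mathbb E}\,z^2xx^\top\|\le C\ell^2/\min(n,d)$.*

(c) *If $d\le n$, then for all unit $w,w'$,*
$$\|\mathcal R(w)\|^2\le C\ell^2/n,\qquad\|\mathcal R(w)-\mathcal R(w')\|^2\le C\ell^2\big(\|w-w'\|+d\ell/n\big)/n .$$

(d) *If $kd\le n/\ell^2$, no network (1) memorizes.*

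*Proof.* (a) The training error is at least $\widehat{\mathbb E}z^2-2\widehat{\mathbb E}[z(f-f_\star)]$. Moreover, $\widehat{\mathbb E}z^2=\zeta^2+o(1)$, $\widehat{\mathbb E}[zf_\star]=o(1)$ and $\widehat{\mathbb E}y^2\le2+o(1)$. Both claims follow.

(b) A net of directions, Bernstein's inequality and a union bound over subsets give
$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\le C(1+|I|\ell/d)\qquad\text{for all }I\subseteq[n].\tag{7}$$
Combine this with $\max_iz_i^2\le C\ell$.

(c) Condition on the inputs. There are $n^{O(d)}$ vectors $h\in\mathbb R^n$ that are sign patterns $(\operatorname{sgn}w^\top x_i)_i$ or differences of two such patterns. A sub-Gaussian union bound over these vectors and a net of directions gives
$$\Big\|\sum_iz_ih_ix_i\Big\|^2\le Cd\ell\,\Big\|\sum_ih_i^2x_ix_i^\top\Big\| .\tag{8}$$
The set where two gates disagree has measure at most $\|w-w'\|$, and these sets form a class of VC dimension $O(d)$. By the relative VC inequality, each contains at most $C(n\|w-w'\|+d\ell)$ data points. Now insert (7) into (8).

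(d) Given the inputs, the vector $(f(x_i))_i$ lies in one of $n^{O(kd)}$ subspaces of dimension at most $kd$. A union bound gives $\widehat{\mathbb E}[zf]\le C(kd\ell\,\widehat{\mathbb E}f^2/n)^{1/2}$, which contradicts (a). ∎

By (b) and Cauchy–Schwarz, any vector field $H$ with values in an $r$-dimensional subspace satisfies
$$\widehat{\mathbb E}[z\,x^\top H(x)]\le C\ell\,\Big(\frac{r\,\widehat{\mathbb E}\|H\|^2}{\min(n,d)}\Big)^{1/2}.\tag{9}$$

### B.2 Two deterministic lemmas

The first lemma spreads out the output weights by a low-rank modification. It is a regularized form of the change of density of Lewis (1978).

**Lemma 10.** *Given $a_1,\dots,a_k\in\mathbb R^d$ and $\Lambda_0,r>0$, there is a matrix $0\prec Q\preceq I$ such that the vectors $b_j=Qa_j$ satisfy*
$$\sum_{j:\,b_j\ne0}\frac{b_jb_j^\top}{\|b_j\|}\preceq\frac{\Lambda_0}r\,I,\qquad\operatorname{rank}(I-Q)\le\frac r{\Lambda_0}\sum_j\|b_j\| .$$

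*Proof.* Let $Q^2$ minimize $\sum_j(a_j^\top\Omega a_j)^{1/2}-\frac{\Lambda_0}{2r}\log\det\Omega$ over $0\prec\Omega\preceq I$. For small $h>0$ and any unit vector $u$, the matrix $Q(I-huu^\top)Q$ is feasible. So is $Q(I+hP)Q$, where $P$ projects onto the range of $I-Q$. In both cases the derivative of the objective at $h=0$ is nonnegative. This gives the first and second claims respectively. ∎

The second lemma merges nearby neurons by random hyperplane hashing (Charikar, 2002).

**Lemma 11.** *Consider at most $n$ unit vectors $w_j$, with coefficients $b_j\in\mathbb R^d$. Let $\delta\le1$, and let $M\ge\ell^2/\delta$ be an integer. There are signs $\xi_j$ and a partition into classes $\mathcal C$ such that $\|\xi_jw_j-\xi_lw_l\|\le\delta$ within each class, and the sums $b_{\mathcal C}=\sum_{j\in\mathcal C}\xi_jb_j$ satisfy*
$$\sum_{\mathcal C}\|b_{\mathcal C}\|^2\le CM^{5/2}\big(\operatorname{tr}B^\top K_\theta B+\theta\|B\|_F^2\big).$$

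*Proof.* Let $\tilde w_j=(\sqrt{1-\theta^2}\,w_j,\ \theta e_j)$ and $\widetilde K_{jl}=\frac2\pi\arcsin\tilde w_j^\top\tilde w_l$. The matrix $\widetilde K$ differs from $K_\theta$ only on the diagonal, and $\widetilde K\preceq K_\theta+C\theta I$.

Let $h_j\in\{\pm1\}^M$ record the signs of $\tilde w_j$ against $M$ independent Gaussian vectors. Put $j$ and $l$ in the same class if $h_j=\pm h_l$, and let $\xi_j$ be the first entry of $h_j$. The diameter condition fails with probability at most $2n^2e^{-M\delta/\pi}=o(1)$. Also,
$$\mathbb E\sum_{\mathcal C}\|b_{\mathcal C}\|^2=\sum_{j,l}b_j^\top b_l\Big[\Big(\frac{1+\widetilde K_{jl}}2\Big)^M-\Big(\frac{1-\widetilde K_{jl}}2\Big)^M\Big].$$
The bracket is a convex combination of odd powers $\widetilde K_{jl}^{\,q}$ with $q\le M$.

The $q$th power of the series (3) contains only odd powers $\rho^m$. Whenever $m$ is a sum of $q$ terms, one of them is at least $m/q$. So the coefficient of $\rho^m$ is at most $q\max_{m'\ge m/q}\tau_{m'}\le Cq^{5/2}\tau_m$. By the Schur product theorem, the matrix of brackets is therefore at most $CM^{5/2}\widetilde K$. Markov's inequality concludes. ∎

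### B.3 Proof of the theorem

Almost surely, the data points lying on any hyperplane through the origin are linearly independent. We may therefore perturb the $w_j$ so that no $w_j^\top x_i$ vanishes, without changing any gate on the sample. This at most doubles $\kappa$.

Set
$$\omega=\kappa\ell,\qquad\delta=\omega^{-3},\qquad M=\lceil\omega^5\rceil,\qquad\Lambda_0=\kappa\sqrt n,$$
and let $\theta$ be the power of $2$ in $(\omega^{-17}/2,\,\omega^{-17}]$. Then $\beta/\theta\le C\omega^{99}$. Write $\mathcal E=\widehat{\mathbb E}\|\nabla f\|^2$. By (2) and Lemma 9(a), it suffices to prove
$$\mathcal E\ge n/(k\omega^{102})\qquad\text{whenever }k\le n/\omega^{102}.$$
In this range $\theta\ge1/n$, $2k\le n$ and $\beta k/n\le\theta$.

*Reductions.* If $n\le d\omega^4$, the claim follows from (9) with $H=\nabla f$ and $r=k$. So assume $n>d\omega^4$, which gives $d\ell/n\le\delta$. We may also assume $\mathcal E\le\theta n/k$, since otherwise the claim holds. We work on the event that Theorem 4 holds at width $2k$ for all dyadic $\theta\in[1/n,1/2]$. Put $r=\beta kd/(\theta n)$. By Lemma 9(d), $r\ge1$.

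*Step 1: spreading the output weights.* Let $P_0$ be the projection onto the orthogonal complement of $\sum_ja_j$. Apply Lemma 10 to the vectors $P_0a_j$, so that $b_j=QP_0a_j$. Then, on the sample,
$$2\,QP_0\nabla f(x)=\sum_jb_j\operatorname{sgn}(w_j^\top x).\tag{10}$$

Let $\Lambda=\max(\Lambda_0,\sum_j\|b_j\|)$. Split neuron $j$ into $\lceil k\|b_j\|/\Lambda\rceil$ equal pieces. This leaves (10) and the total weight unchanged. There are now at most $2k$ pieces, each of norm at most $\Lambda/k$. We denote them again by $b_j$. Their matrix satisfies
$$\|B\|_F^2\le\Lambda^2/k,\qquad\|B\|^2\le\Lambda^2/(kr).$$
By (10), $\operatorname{tr}B^\top\widehat KB\le4\mathcal E$. So Theorem 4 gives
$$\operatorname{tr}B^\top K_\theta B\le16\,\mathcal E+\frac{2\beta k}n\Big(1+\frac dr\Big)\frac{\Lambda^2}k\le\frac{C\theta\Lambda^2}k .$$

*Step 2: nearby neurons cancel.* Take the partition from Lemma 11. It has at most $2k$ classes, so
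$$\sum_{\mathcal C}\|b_{\mathcal C}\|\le C(M^{5/2}\theta)^{1/2}\Lambda\le C\omega^{-2}\Lambda .\tag{11}$$
Since $\delta<1/\kappa$, a class contains pieces of at most one neuron of $\mathcal I$, and these pieces have the same sign $\xi_j$. The pieces of neurons outside $\mathcal I$ have total weight at most $\Lambda_0$. Hence
$$\sum_j\|b_j\|\le\sum_{\mathcal C}\|b_{\mathcal C}\|+2\Lambda_0 .$$
Together with (11), this gives $\Lambda\le3\Lambda_0$. Lemma 10 then gives $\operatorname{rank}(I-QP_0)\le3r+1\le4r$.

*Step 3: the low-rank part must fit the noise.* In each class, compare $\xi_j\mathcal R(w_j)=\mathcal R(\xi_jw_j)$ with its value at one representative. By (10), (11) and Lemma 9(c),
$$2\,\widehat{\mathbb E}[z\,x^\top QP_0\nabla f]=\sum_jb_j^\top\mathcal R(w_j)\le\frac{C\ell\Lambda_0}{\sqrt n}\big(\omega^{-2}+\sqrt\delta\big)\le C\omega^{-1/2}=o(1).$$
By Lemma 9(a), the field $H=(I-QP_0)\nabla f$ must then satisfy $\widehat{\mathbb E}[z\,x^\top H]\ge\varepsilon/8$. It has $\|H\|\le2\|\nabla f\|$ and takes values in a subspace of dimension at most $4r$. So (9) yields
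$$\mathcal E\ \ge\ \frac{c\varepsilon^2d}{\ell^2r}\ =\ \frac{c\varepsilon^2\theta}{\ell^2\beta}\cdot\frac nk\ \ge\ \frac n{k\,\omega^{102}}.\qquad∎$$

## Appendix C. Proof of Theorem 3

Write $\rho_{il}=x_i^\top x_l$. W.h.p. we have $|\rho_{il}|\le d^{-1/3}$ for $i\ne l$, $\|y\|^2\le3n$, and $\|X\|^2\le C(1+n/d)$. Condition on such data. Fix an odd $m\ge6p$, so that $|\rho_{il}|^m\le n^{-2}$ for $i\ne l$. Constants below may depend on $m$.

Let $h$ be the multiple of the $m$th Hermite polynomial with $\mathbb E[h(g)1\{g>0\}]=1$. It exists because $m$ is odd. For $w\sim N(0,I_d)$,
$$\mathbb E[1\{w^\top x_i>0\}\,h(w^\top x_l)]=\rho_{il}^m,\qquad\mathbb E[h(w^\top x_i)\,h(w^\top x_l)]=C_m\rho_{il}^m .$$
The matrix $(\rho_{il}^m)$ has norm at most $2$.

Draw $w_1,\dots,w_k$ iid from $N(0,I_d)$, use their directions as hidden weights, and set
$$a_j=\frac1k\sum_{l=1}^nh(w_j^\top x_l)\,y_lx_l .$$
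Then $\mathbb E\nabla f(x_i)=y_ix_i+O(1/n)$ and $\mathbb E\|a_j\|^2\le Cn/k^2$. The neurons are independent, so
$$\mathbb E\,\widehat{\mathfrak S}(f)^2\le Cn/k,\qquad\mathbb E\sum_j\|a_j\|\le C\sqrt n,\qquad\operatorname{Var}f(x_i)\le\frac Ck\sum_ly_l^2\rho_{il}^2 .$$
Since $\sum_i\rho_{il}^2\le\|X\|^2$, the expected training error is at most $C(1+n/d)/k+o(1)$.

By Markov's inequality, some draw has $\widehat{\mathfrak S}(f)^2$, total weight and training error all within a factor $4$ of these bounds. That network is $C$-regular with $\mathcal I=\emptyset$. ∎
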